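\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\C}{\mathbf C}
\newcommand{\F}{\mathbf F}\newcommand{\G}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\Q}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}\newcommand{\f}{\bm f}\newcommand{\p}{\mathbf p}
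\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\bth}{{\bm\theta}}\newcommand{\Sig}{\bm\Sigma}\newcommand{\Om}{\bm\Omega}
\newcommand{\bxi}{\bm\xi}\newcommand{\bze}{\bm\zeta}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}\newcommand{\cL}{\mathcal L}\newcommand{\cO}{\mathcal O}
\newcommand{\OP}{O_{\mathbb P}}\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\dif}{\,\mathrm d}

\title{A short proof of consistency and asymptotic normality of the Strang splitting
estimator under Pearson-type noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strang splitting estimator of Pilipovi\'c, Samson and Ditlevsen is a
pseudo-likelihood estimator for multivariate diffusions with nonlinear drift and
quadratic diffusion matrix. We give a short, self-contained proof that it is consistent
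and asymptotically normal. Once the Jacobian of the nonlinear flow is absorbed into the
covariance, the Strang objective becomes an Euler objective with a slightly perturbed
precision matrix. The perturbation never has to be computed. One quadratic
representation then gives both results, with no It\^o--Taylor expansion of the residuals
and no Hessian. The sampling conditions, rates and limit law are those of the original
theorems. We make explicit two growth bounds on which the original remainder estimates
rely, one of which implies ellipticity, and we show by counterexamples that the theorems
are false without them. For asymptotic normality we remove the assumption that the
backward flow exists globally.
\end{abstract}

\section{Introduction}

The transition density of a nonlinear stochastic differential equation (SDE) is seldom
known, and inference from discrete data often uses the density of a numerical scheme in
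its place. \citet{PSD24} used splitting schemes for this purpose when the noise is
additive. \citet{PSD26} extended the Strang splitting (SS) estimator to diffusion
matrices that are quadratic in the state, as in the Pearson diffusions of \citet{FS08}.
Their main result, Theorems 3.3 and 3.4 of that paper, concerns $N$ observations with
step $h$. It states that the estimator is consistent when $h\to0$ and $Nh\to\infty$, and
asymptotically normal with the efficient covariance when also $Nh^2\to0$.

For the Euler--Maruyama (EM) objective and its variants, such results go back to
\citet{FZ89} and \citet{Y92}. The standard proof is that of \citet{K97}. Two differently
scaled limits of the objective give consistency, first for the diffusion parameter and
then for the drift parameter. Normality follows from a central limit theorem for the
score and locally uniform limits of the three blocks of the Hessian.

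\citet{PSD26} take this route. To prepare for it, they compute the covariance of the
scheme to order $h^2$ and expand the residuals in iterated stochastic integrals. The
resulting correction terms are then carried through the contrast limits, the score and
the Hessian. More recently, \citet{FST26} proved consistency and asymptotic normality of
a scalar Lie--Trotter estimator with H\"older noise, and \citet{JCD26} studied how the
choice of splitting affects finite samples.

\citet{S24} showed, for a large class of approximate martingale estimating functions,
that efficiency is decided by their leading behavior as $h\to0$. That theory is developed
for scalar diffusions with Lipschitz coefficients and uniformly bounded moments, so it
does not apply here. It does suggest that the correction terms should not be needed.

The proof below avoids them. We show that the SS and EM objectives differ, to leading
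order, by $h\Tr[\B(\z\z^\top-\bS)]$ per observation, where $\z$ is the normalized
increment and $\bS$ is the diffusion matrix. Explicit terms of this type appear in the
expansion of \citet[Section S5]{PSD26}. Our point is that the form alone is enough, and
that it follows from first-order estimates. Two further devices are borrowed. We bound
martingales uniformly in the parameter by the Burkholder and Sobolev inequalities, as in
\citet{Y11}. We obtain normality by comparing the estimator with the minimizer of a
quadratic, as in \citet[Chapter VII]{P84}. No result of \citet{PSD26} and no limit
theorem for the EM estimator is used.

The contributions are the following.
\begin{enumerate}
\item A deterministic comparison with the EM objective replaces the explicit
higher-order expansions.
\item One quadratic representation replaces the two contrast limits, the score and the
Hessian. It gives consistency of both parameters in a single step.
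\item We settle which hypotheses the result needs. Under the listed assumptions of
\citet{PSD26} alone it is false. We prove it under the growth bounds that their proof
uses implicitly, and one of these is needed only when $h$ decays more slowly than every
power of $1/N$.
\end{enumerate}

Section~\ref{sec:setup} gives the model and the assumptions. Section~\ref{sec:main}
defines the estimator and states the results, and Section~\ref{sec:proofs} proves them.
The counterexamples, which play no part in the proofs, are in Supplementary
Material~\ref{sec:counter}.

\textbf{\emph{Notation}.} Vectors and matrices are bold, $D\F=[\partial_jF^{(i)}]_{i,j}$
is the Jacobian in the state variable, and $\succeq$ is the positive semidefinite order.
A function has \emph{polynomial growth} if its norm is at most $C(1+\|\x\|)^C$, uniformly
in the parameter and in $h\le1$. We write $R(a,\x)$ for $a$ times such a function. A
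subscript $0$ on a coefficient means evaluation at the true parameter $\bth_0$, and all
probabilities are taken under $\bth_0$. We put $t_k=kh$, $T=Nh$ and
$\E_{k-1}=\E[\,\cdot\mid\mathcal F_{t_{k-1}}]$.

\section{Problem setup}\label{sec:setup}

Let $\Theta=\Theta_1\times\Theta_2\subset\R^r\times\R^s$ be open, bounded and convex,
with $\bth_0\in\Theta$. We observe at $t_0,\dots,t_N$ a strong solution, with values in
$\cX\subset\R^d$, of
\begin{equation}\label{eq:sde}
\mathrm d\X_t=\F(\X_t;\bth^{(1)})\dif t+\Sig(\X_t;\bth^{(2)})\dif\W_t,
\qquad \X_0=\x_0 .
\end{equation}
The matrix $\bS=\Sig\Sig^\top$ and the drift have the form
\[
S_{ij}(\x)=\x^\top\bm\alpha^{ij}\x+\x^\top\bm\beta^{ij}+\gamma^{ij},
\qquad \F(\x)=\A(\x-\bb)+\N(\x).
\]
The vector $\bth^{(2)}$ lists the unknown coefficients of $\bS$, so $\bS$ is affine in
$\bth^{(2)}$. The splitting $\A,\bb$ is any continuously differentiable function of
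$\bth^{(1)}\in\overline\Theta_1$. As in \citet{PSD26}, the flow $\f_t$ of
$\dot\x=\N(\x)$ acts on $\R^d$, so the drift is taken to be given on $\R^d$.

\subsection{Assumptions}

The assumptions listed by \citet{PSD26} are as follows.
\begin{itemize}
\item[(A1)] On $\cX\times\overline\Theta$, either $\bS$ is positive definite, or it is
positive semidefinite and \eqref{eq:sde} is hypoelliptic.
\item[(A2)] For each $\bth\in\overline\Theta$ and large $p$ there is a $C$ such that, on
$\cX$,
\[
(\x-\y)^\top(\F(\x)-\F(\y))+\tfrac{2p-1}2\|\Sig(\x)-\Sig(\y)\|^2\le C\|\x-\y\|^2 .
\]
\item[(A3)] $\F$ is $C^3$ in $(\x,\bth)$, and its derivatives of order at most three
have polynomial growth.
\item[(A4)] $\X$ has a unique invariant law $\nu_0$, and
$T^{-1}\int_0^Tg(\X_t)\dif t\to\int g\dif\nu_0\in\R$ almost surely for each continuous
$g$ of polynomial growth.
\item[(A5)] Two parameters that give the same $\F$ and $\bS$ $\nu_0$-almost everywhere
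are equal.
\item[(A6)] For small $h$, the backward flow $\f_{-h}$ is defined on
$\cX\times\overline\Theta$.
\end{itemize}
Their Proposition S5.1 and Lemma S5.2 also give polynomially bounded remainders for the
inverse covariance and for $\f_{\pm h}$. This presupposes two bounds that do not follow
from (A1)--(A6).
\begin{itemize}
\item[(B1)] $\bS$ is invertible on $\cX\times\overline\Theta$, and $\bS^{-1}$ has
polynomial growth.
\item[(B2)] $\f_t$ has polynomial growth on $\cX$, uniformly for $t$ near zero, and the
forward flow stays in $\cX$.
\end{itemize}
The last requirement says only that the stochastic step of the scheme starts in the state
space.

\begin{remark}\label{rem:scope}
Under (A1)--(A6) the estimator can be inconsistent for a hypoelliptic model, for an
elliptic model that violates (B1), and for a model with additive noise that violates
(B2). See Supplementary Material~\ref{sec:counter}. In the hypoelliptic case the limit
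covariance is moreover undefined, since it contains $\bS^{-1}$. The Wright--Fisher and
Student Kramers models simulated by \citet{PSD26} violate (B1) and are not covered here.
They also violate (A2), the first through its square-root noise and the second through
the unbounded off-diagonal entry of $D\F$.
\end{remark}

\subsection{Examples}

Every elliptic model on $\cX=\R^d$ satisfies (B1) if $\overline\Theta_2$ is a box or any
other polytope. Indeed, the least eigenvalue of $\bS$ is concave in $\bth^{(2)}$, so only
the vertices matter. At a vertex, $\det\bS$ is a polynomial without real zeros, and such
a polynomial has modulus at least $c(1+\|\x\|)^{-C}$ \citep{H58}. On $\R^d$, (A6) and
(B2) hold whenever $\N$ grows at most linearly.

The double-well model
$\mathrm dX_t=(\theta_1X_t-\theta_2X_t^3)\dif t+(\alpha X_t^2+\beta X_t+\gamma)^{1/2}\dif W_t$,
on a closed box where $\theta_2,\alpha>0$ and $\beta^2<4\alpha\gamma$, satisfies
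(A1)--(A5) and (B1). Its backward flow explodes, so (A6) fails. The theorems below still
apply to it when $Nh^2\to0$.

\section{Main results}\label{sec:main}

\subsection{Strang splitting estimator}

The scheme composes a half step of $\f$, a step of the Pearson diffusion
$\mathrm d\Y_t=\A(\Y_t-\bb)\dif t+\Sig(\Y_t)\dif\W_t$, and another half step of $\f$. The
middle step is replaced by a Gaussian step with the same two moments. For $\Y_0=\p$ the
mean is $\bm\mu_t(\p)=\bb+e^{\A t}(\p-\bb)$. By It\^o's formula the covariance solves
\begin{equation}\label{eq:ode}
\dot\Om_t=\A\Om_t+\Om_t\A^\top+\E\,\bS(\Y_t),\qquad \Om_0=\mathbf 0 .
\end{equation}
Since $\bS$ is quadratic, the right side equals $\mathcal K\Om_t+\bS(\bm\mu_t(\p))$,
where $\mathcal K\Om=\A\Om+\Om\A^\top+[\Tr(\bm\alpha^{ij}\Om)]_{i,j}$. Hence
\begin{equation}\label{eq:Omega}
\Om_h(\p)=\int_0^he^{(h-t)\mathcal K}\,\bS(\bm\mu_t(\p))\dif t .
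\end{equation}
This is the covariance formula of \citet{PSD26} before vectorization, and it makes sense
for all $\p\in\R^d$.

For $k\ge1$, write $\x_k=\X_{t_{k-1}}$ and $\y_k=\X_{t_k}$ for the two ends of step $k$,
and put
\[
\Z_k=\f_{-h/2}(\y_k)-\bm\mu_h(\f_{h/2}(\x_k)),\qquad
\Om^{\rm[SS]}_k=\Om_h(\f_{h/2}(\x_k)).
\]
The objective is $\cL(\bth)=\sum_{k=1}^N\ell^{\rm[SS]}_k(\bth)$, where
\begin{equation}\label{eq:obj}
\ell^{\rm[SS]}_k=\log\det\Om^{\rm[SS]}_k+\Z_k^\top(\Om^{\rm[SS]}_k)^{-1}\Z_k
-2\log|\det D\f_{-h/2}(\y_k)| .
\end{equation}
The estimator $\hat\bth_N$ is any measurable minimizer of $\cL$ on $\overline\Theta$. The
proofs show that $\cL$ is well defined with probability tending to one. On the remaining
event $\hat\bth_N$ may be chosen arbitrarily.

\subsection{Asymptotic results}

\begin{theorem}[Consistency]\label{thm:cons}
Let (A1)--(A5) and (B1) hold, and let $h\to0$ and $Nh\to\infty$. Suppose that either (A6)
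and (B2) hold, or $Nh^q\to0$ for some $q$. Then $\hat\bth_N\to\bth_0$ in probability.
\end{theorem}

Let $\dot\bS_j=\partial\bS/\partial\theta^{(2)}_j$, which does not depend on $\bth$. The
information matrix and the scaled error are
\[
\C_0=\int\diag\Big((\partial_{\bth^{(1)}}\F_0)^\top\bS_0^{-1}\partial_{\bth^{(1)}}\F_0,\
\tfrac12\big[\Tr(\bS_0^{-1}\dot\bS_i\bS_0^{-1}\dot\bS_j)\big]_{i,j}\Big)\dif\nu_0,
\qquad
\bv(\bth)=\begin{bmatrix}\sqrt{Nh}\,(\bth^{(1)}-\bth_0^{(1)})\\[2pt]
\sqrt N\,(\bth^{(2)}-\bth_0^{(2)})\end{bmatrix}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:norm}
Let (A1)--(A5) and (B1) hold, with $\C_0$ invertible. If $h\to0$, $Nh\to\infty$ and
$Nh^2\to0$, then $\bv(\hat\bth_N)\xrightarrow{d}\mathcal N(\mathbf 0,\C_0^{-1})$.
\end{theorem}

Both theorems follow from one proposition about the scheme and two standard lemmas about
the diffusion. To state them, put
\[
\z_k=\frac{\y_k-\x_k-h\F_0(\x_k)}{\sqrt h},\qquad
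\bu_k=\z_k-\sqrt h\,(\F-\F_0)(\x_k),\qquad w_k=2+\|\x_k\|+\|\z_k\|,
\]
and let $\ell^{\rm[EM]}_k=\log\det(h\bS(\x_k))+\bu_k^\top\bS(\x_k)^{-1}\bu_k$ be the $k$th
term of the EM objective.

\begin{proposition}[Comparison with the EM objective]\label{prop:comp}
Under (A1), (A3) and (B1) there are a constant $m$ and matrices $\B_h(\x;\bth)$, which
are $C^1$ in $\bth$ with $\B_h$ and $\partial_\bth\B_h$ of polynomial growth, such that
\begin{equation}\label{eq:comp}
\ell^{\rm[SS]}_k=\ell^{\rm[EM]}_k
+h\Tr\big[\B_h(\x_k)\big(\z_k\z_k^\top-\bS(\x_k)\big)\big]+\rho_k ,
\end{equation}
where $|\rho_k|+\|\partial_\bth\rho_k\|\le h^{3/2}w_k^m$ on $\overline\Theta$ whenever
$hw_k^m\le1$. If (A6) and (B2) also hold and $h$ is small, then
$|\rho_k|\le h^{3/2}w_k^m$ for every $k$.
\end{proposition}

In the lemmas we assume (A2)--(A4), $h\to0$ and $Nh\to\infty$. We use the notation
\[
\bxi_k=\big(\z_k,\ \z_k\z_k^\top-\bS_0(\x_k)\big),\qquad
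\bze_k=\Sig_0(\x_k)\frac{\W_{t_k}-\W_{t_{k-1}}}{\sqrt h},\qquad
\varepsilon=h\sqrt N,
\]
where $\bxi_k$ is read as a single vector.

\begin{lemma}\label{lem:step}
For $p\ge2$, $\E_{k-1}\|\z_k-\bze_k\|^p=R(h^{p/2},\x_k)$. Moreover,
$\E_{k-1}\bxi_k=R(h,\x_k)$.
\end{lemma}

\begin{lemma}\label{lem:avg}
\begin{itemize}
\item[(i)] If $g$ is $C^2$ in $(\x,\bth)$ and its derivatives of order at most two have
polynomial growth, then $N^{-1}\sum_kg(\x_k;\bth)\to\int g(\cdot\,;\bth)\dif\nu_0$ in
probability, uniformly on $\overline\Theta$.
\item[(ii)] $N^{-1}\sum_kw_k^p=\OP(1)$ for every $p$.
\item[(iii)] Let the matrix $\bH_h(\x;\bth)$ be $C^1$ in $\bth$, with $\bH_h$ and
$\partial_\bth\bH_h$ of polynomial growth. Then the supremum norm and the
$\frac12$-H\"older constant of $\bth\mapsto N^{-1/2}\sum_k\bH_h(\x_k;\bth)\bxi_k$ are
$\OP(1+\varepsilon)$.
\end{itemize}
\end{lemma}

\section{Technical details}\label{sec:proofs}

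Besides basic stochastic calculus, we use three classical facts. In them, $\bd_k$ are
martingale differences that may depend on $N$.
\begin{itemize}
\item \emph{Burkholder's inequality}, combined with Jensen's: for $p\ge2$,
$\E\|N^{-1/2}\sum_k\bd_k\|^p\le C_pN^{-1}\sum_k\E\|\bd_k\|^p$
\citep[Theorem 2.10]{HH80}.
\item \emph{Morrey's inequality}: on a bounded convex open subset of $\R^n$, the supremum
norm and the $\frac12$-H\"older constant of a $C^1$ function are at most a constant times
its $W^{1,2n}$ norm \citep[Theorem 4.12]{AF03}.
\item \emph{The martingale central limit theorem}: if, in probability,
$N^{-1}\sum_k\E_{k-1}\bd_k\bd_k^\top$ tends to a constant matrix $\C$ and
$N^{-2}\sum_k\E_{k-1}\|\bd_k\|^4\to0$, then
$N^{-1/2}\sum_k\bd_k\xrightarrow{d}\mathcal N(\mathbf 0,\C)$
\citep[Section VIII.1, applied to linear combinations]{P84}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:comp}}\label{sec:comp}

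The argument is deterministic, and we drop the index $k$. Write $g=\cO(h^a)$ if there is
a constant $m$ such that, whenever $hw^m\le1$, the function $g$ is $C^1$ on
$\overline\Theta$ and $\|g\|+\|\partial_\bth g\|\le h^aw^m$. Since $w\ge2$, constant
factors can be absorbed into $m$. Exponents add under multiplication,
$\y-\x=\cO(h^{1/2})$, and $\bS(\x)^{-1}=\cO(1)$ by (B1). We use two more rules.
\begin{itemize}
\item[(a)] If $\G=\cO(h)$ is a square matrix, then $(\I+\G)^{-1}=\I+\cO(h)$ and
$\log\det(\I+\G)=\Tr\G+\cO(h^2)$. Indeed, increasing $m$ makes $\|\G\|\le\frac12$.
\item[(b)] Let $\phi$ be $\N$, $D\N$ or $\bS$. If $\p,\p'=\cO(1)$ and
$\p'-\p=\cO(h^a)$, then $\phi(\p')-\phi(\p)=\cO(h^a)$. Indeed,
$\int_0^1D\phi(\p+t(\p'-\p))\dif t=\cO(1)$ by (A3).
\end{itemize}

\emph{The ingredients of the scheme.} Let $\p\in\{\x,\y\}$ and $|t|\le h$. On the unit
ball around $\p$, the field $\N$ and its first derivatives are bounded by a power of $w$.
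If $hw^m\le1$ with $m$ large, the trajectory from $\p$ therefore exists and stays in this
ball, and Gronwall's lemma bounds its $\bth$-derivative. So $\f_t(\p)=\cO(1)$. Inserting
this twice in $\f_t(\p)=\p+\int_0^t\N(\f_\tau(\p))\dif\tau$ gives
$\f_t(\p)=\p+t\N(\p)+\cO(h^2)$, uniformly in $t$. It follows that
$\bm\mu_h(\f_{h/2}(\x))=\x+\frac h2\N(\x)+h\A(\x-\bb)+\cO(h^2)$.

Put $\J=\I-\frac h2D\N(\x)$ and recall that $\y-\x-h\F(\x)=\sqrt h\,\bu$. By (b),
\begin{equation}\label{eq:Z}
\Z=\y-\x-h\F(\x)-\tfrac h2\big(\N(\y)-\N(\x)\big)+\cO(h^2)=\sqrt h\,\J\bu+\cO(h^2).
\end{equation}
Liouville's formula, (b) and (a) give
\begin{equation}\label{eq:jac}
\log\det D\f_{-h/2}(\y)=-\int_0^{h/2}\Tr D\N(\f_{-t}(\y))\dif t
=\log\det\J+\cO(h^{3/2}).
\end{equation}
At $\p=\f_{h/2}(\x)$ the integrand of \eqref{eq:Omega} is $\bS+\cO(h)$, where
$\bS=\bS(\x)$. Thus $\Om^{\rm[SS]}=h(\bS+\cO(h))$.

\emph{Absorbing the Jacobian.} The same matrix $\J$ occurs in \eqref{eq:Z} and
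\eqref{eq:jac}. With $\bP=h\J^\top(\Om^{\rm[SS]})^{-1}\J$, the three terms of
\eqref{eq:obj} therefore combine into
\[
\ell^{\rm[SS]}=d\log h-\log\det\bP+\bu^\top\bP\bu+\cO(h^{3/2}).
\]
By (a), $\bP=\bS^{-1}+h\B_h$ for some $\B_h=\cO(1)$, and
\[
-\log\det\bP=\log\det\bS-h\Tr(\B_h\bS)+\cO(h^2),\qquad
\bu^\top\bP\bu=\bu^\top\bS^{-1}\bu+h\,\z^\top\B_h\z+\cO(h^{3/2}).
\]
This is \eqref{eq:comp} with $\rho=\cO(h^{3/2})$. The matrix $\B_h$ does not involve
$\z$. Taking $\z=\mathbf 0$ bounds $\B_h$ and $\partial_\bth\B_h$ by $(2+\|\x\|)^m$ when
$h(2+\|\x\|)^m\le1$, and we set $\B_h=\mathbf 0$ at all other $\x$.

\emph{The last assertion.} Assume (A6) and (B2), and let $hw^m>1$. Since $1/h<w^m$, it
suffices to bound $|\ell^{\rm[SS]}|$ by a power of $w$ and then enlarge $m$. Such a bound
holds for $\Z$, for $\Om^{\rm[SS]}$ and for the integral in \eqref{eq:jac}, by (B2). It
remains to bound $\Om^{\rm[SS]}$ from below. Let $\p=\f_{h/2}(\x)\in\cX$ and $t=w^{-n}$,
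with $n\ge m$ a large constant. Then $t<h$, and \eqref{eq:Omega} and (B1) give
$\Om_t(\p)=t\bS(\p)+R(t^2,\p)\succeq\frac t2\bS(\p)$. The last term of \eqref{eq:ode} is
positive semidefinite, so $\Om_h(\p)\succeq e^{\A(h-t)}\Om_t(\p)e^{\A^\top(h-t)}$. Hence
$(\Om^{\rm[SS]})^{-1}$ is also bounded by a power of $w$. \qed

\subsection{Proofs of Lemmas \ref{lem:step} and \ref{lem:avg}}

Let $\mathbb L$ be the generator of \eqref{eq:sde} at $\bth_0$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
For $V=(1+\|\x-\x_0\|^2)^p$, (A2) and the quadratic growth of $\bS_0$ give
$\mathbb LV\le CV$. By Gronwall's lemma, all conditional moments of $\X_t$ on
$[t_{k-1},t_k]$ are $R(1,\x_k)$. By the Burkholder--Davis--Gundy inequality, the
conditional $L^p$ norms of $\X_t-\x_k$ are then $R(\sqrt h,\x_k)$. The same holds for
$\F_0(\X_t)-\F_0(\x_k)$ and $\Sig_0(\X_t)-\Sig_0(\x_k)$, because (A2) and (A3) give both
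coefficients a Lipschitz constant of polynomial growth. Now write
\[
\z_k=\frac1{\sqrt h}\int_{t_{k-1}}^{t_k}\Sig_0(\X_t)\dif\W_t
+\frac1{\sqrt h}\int_{t_{k-1}}^{t_k}\big(\F_0(\X_t)-\F_0(\x_k)\big)\dif t .
\]
In conditional $L^p$ norm, the second term is $R(h,\x_k)$ and the first is within
$R(\sqrt h,\x_k)$ of $\bze_k$. The first term is centered, and by Dynkin's formula its
conditional covariance is
$h^{-1}\int_{t_{k-1}}^{t_k}\E_{k-1}\bS_0(\X_t)\dif t=\bS_0(\x_k)+R(h,\x_k)$. Both claims
follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
(i) Fix $\bth$, and let $\bar t$ be the first grid point after $t$. Integration by parts
on each step gives
\[
\frac1T\int_0^Tg(\X_t)\dif t-\frac1N\sum_kg(\x_k)
=\frac1T\int_0^T(\bar t-t)\big[\mathbb Lg(\X_t)\dif t
+(\nabla g^\top\Sig_0)(\X_t)\dif\W_t\big].
\]
By (A4), the $\mathrm dt$ term on the right is $\OP(h)$, and the martingale term has
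quadratic variation $\OP(h^2/T)$. This proves convergence for fixed $\bth$. Applied to
$(1+\|\x\|^2)^q$, it shows that $N^{-1}\sum_kR(1,\x_k)=\OP(1)$. The averages thus have an
$\OP(1)$ Lipschitz constant in $\bth$, and the convergence is uniform by compactness.

(ii) Fix $p\ge2$. For a large $q$ and $K>\int(1+\|\x\|^2)^q\dif\nu_0$, let $\chi_k$ be
the indicator of $\sum_{j=1}^k(1+\|\x_j\|^2)^q\le KN$. It is
$\mathcal F_{t_{k-1}}$-measurable, and $\chi_1=\dots=\chi_N=1$ with probability tending to
one. By construction $N^{-1}\sum_k\chi_k(1+\|\x_k\|^2)^q\le K$. Since
$\E_{k-1}w_k^p=R(1,\x_k)$, the mean of $N^{-1}\sum_k\chi_kw_k^p$ is bounded once $q$ is
large enough.

(iii) Put $\tilde\bxi_k=\bxi_k-\E_{k-1}\bxi_k$. By Lemma~\ref{lem:step}, replacing
$\bxi_k$ by $\tilde\bxi_k$ changes the normalized sum and its $\bth$-derivative by
$N^{-1/2}\sum_kR(h,\x_k)=\OP(\varepsilon)$. Take $p=2(r+s)$ and $\chi_k$ as above, with
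$q$ large. By Burkholder's inequality, the $p$th moments of
$N^{-1/2}\sum_k\chi_k\bH_h(\x_k;\bth)\tilde\bxi_k$ and of its $\bth$-derivative are
bounded uniformly in $N$ and $\bth$. Integrate over $\Theta$ and apply Morrey's
inequality.
\end{proof}

\subsection{The quadratic representation}

Along the segment $\bth_t=\bth_0+t(\bth-\bth_0)$, put
\[
\bS_t=\bS(\x;\bth_t),\qquad \Q_{j,t}=\bS_t^{-1}\dot\bS_j\bS_t^{-1},\qquad
\G=\int_0^1\partial_{\bth^{(1)}}\F(\x;\bth_t)\dif t .
\]
With $\bv=\bv(\bth)$ we have $\bu=\z-N^{-1/2}\G\bv^{(1)}$. Since $\bS$ is affine in the
parameter, $\bS_t=\bS_0+t\bm\Delta$ with $\bm\Delta=N^{-1/2}\sum_jv_j^{(2)}\dot\bS_j$,
and
\[
\frac{\mathrm d}{\mathrm dt}\big(\log\det\bS_t+\z^\top\bS_t^{-1}\z\big)
=\Tr\big[\bS_t^{-1}\bm\Delta\bS_t^{-1}\big(t\bm\Delta-(\z\z^\top-\bS_0)\big)\big].
\]
Integrating over $t\in[0,1]$ and expanding $\bu^\top\bS^{-1}\bu$ gives the exact identity
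\[
\ell^{\rm[EM]}_k(\bth)-\ell^{\rm[EM]}_k(\bth_0)
=\frac1N\,\bv^\top\bc(\x_k;\bth)\bv-\frac2{\sqrt N}\,\bv^\top\bH(\x_k;\bth)\bxi_k,
\]
where
\[
\bc=\diag\Big(\G^\top\bS^{-1}\G,\
\Big[\int_0^1t\Tr(\Q_{i,t}\dot\bS_j)\dif t\Big]_{i,j}\Big),\qquad
\bH\bxi=\begin{bmatrix}\G^\top\bS^{-1}\z\\[2pt]
\big[\frac12\int_0^1\Tr\big(\Q_{j,t}(\z\z^\top-\bS_0)\big)\dif t\big]_j\end{bmatrix}.
\]
Let $\C_N(\bth)=N^{-1}\sum_k\bc(\x_k;\bth)$ and
$\M_N(\bth)=N^{-1/2}\sum_k\bH(\x_k;\bth)\bxi_k$. By (A3) and (B1), Lemma~\ref{lem:avg}
applies to both. Thus $\C_N$ converges uniformly in probability to the continuous function
$\C(\bth)=\int\bc\dif\nu_0$, and $\C(\bth_0)=\C_0$. The supremum norm and the H\"older
constant of $\M_N$ are $\OP(1+\varepsilon)$.

In the trace term of \eqref{eq:comp}, write
$\z\z^\top-\bS=(\z\z^\top-\bS_0)-\bm\Delta$ and sum over $k$. The first part contributes
$h\sqrt N\,\OP(1+\varepsilon)$ by Lemma~\ref{lem:avg}(iii). The second contributes
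$h\sqrt N\,\OP(1)\|\bv\|$ by Lemma~\ref{lem:avg}(ii). Hence, uniformly on
$\overline\Theta$,
\begin{equation}\label{eq:quad}
\cL(\bth)-\cL(\bth_0)=\bv^\top\C_N(\bth)\bv-2\bv^\top\M_N(\bth)
+\OP(\varepsilon)(1+\varepsilon+\|\bv\|)+\sum_k\big(\rho_k(\bth)-\rho_k(\bth_0)\big).
\end{equation}
Finally, if $Nh^q\to0$ for some $q$, then
\begin{equation}\label{eq:good}
\max_k\,(hw_k^m)^q\le Nh^q\cdot\frac1N\sum_kw_k^{mq}=\oP(1).
\end{equation}
In that case, with probability tending to one, the bounds on $\rho_k$ and
$\partial_\bth\rho_k$ in Proposition~\ref{prop:comp} hold for all $k$.

\subsection{Proof of Theorem \ref{thm:cons}}

The diffusion block of $\C(\bth)$ is positive definite for every $\bth$. Indeed, its
quadratic form at $\bm\lambda\in\R^s$ is
$\iint t\Tr[(\bS_t^{-1}\sum_j\lambda_j\dot\bS_j)^2]\dif t\dif\nu_0$. This vanishes only if
$\sum_j\lambda_j\dot\bS_j=\mathbf 0$ almost everywhere, which forces
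$\bm\lambda=\mathbf 0$ by (A5). By compactness, the block is at least $\kappa\I$ for some
$\kappa>0$. The quadratic form of the drift block at $\bth^{(1)}-\bth_0^{(1)}$ is
\[
\Gamma(\bth)=\int(\F-\F_0)^\top\bS^{-1}(\F-\F_0)\dif\nu_0 .
\]
This function is continuous, and by (A5) it is positive unless
$\bth^{(1)}=\bth_0^{(1)}$.

Under either alternative of the theorem, the last sum in \eqref{eq:quad} is
$\OP(Nh^{3/2})=\oP(T)$. Also $1+\varepsilon=o(\sqrt T)$. Put
$\ba=\bv(\hat\bth_N)/\sqrt T$, whose drift part $\hat\bth_N^{(1)}-\bth_0^{(1)}$ is
bounded. Divide \eqref{eq:quad} by $T$ and use $\cL(\hat\bth_N)\le\cL(\bth_0)$ to get
\[
\Gamma(\hat\bth_N)+\kappa\|\ba^{(2)}\|^2\le\ba^\top\C(\hat\bth_N)\ba
\le\oP(1)\big(1+\|\ba^{(2)}\|^2\big).
\]
Both terms on the left therefore tend to zero in probability. The first gives
$\hat\bth_N^{(1)}\to\bth_0^{(1)}$ by compactness. The second gives
$\hat\bth_N^{(2)}-\bth_0^{(2)}=\sqrt h\,\ba^{(2)}=\oP(\sqrt h)$. \qed

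\subsection{Proof of Theorem \ref{thm:norm}}

Now $\varepsilon\to0$. Up to $\OP(\varepsilon)$, the vector $\M_N(\bth_0)$ equals
$N^{-1/2}\sum_k\bd_k$ with $\bd_k=\bH(\x_k;\bth_0)\tilde\bxi_k$. By
Lemma~\ref{lem:step}, $\E_{k-1}\|\bd_k\|^4=R(1,\x_k)$, and replacing $\z_k$ by $\bze_k$
changes the conditional covariance of $\bd_k$ by $R(\sqrt h,\x_k)$. For
$\bze\sim\mathcal N(\mathbf 0,\bS_0)$, odd moments vanish, and
$\operatorname{Cov}(\bze^\top\Q\bze,\bze^\top\Q'\bze)=2\Tr(\Q\bS_0\Q'\bS_0)$ for
symmetric $\Q,\Q'$. Hence
$\E_{k-1}\bd_k\bd_k^\top=\bc(\x_k;\bth_0)+R(\sqrt h,\x_k)$, and the martingale central
limit theorem gives
\[
\bv^*:=\C_0^{-1}\M_N(\bth_0)\xrightarrow{d}\mathcal N(\mathbf 0,\C_0^{-1}).
\]

By \eqref{eq:good} with $q=2$ and the bound on $\partial_\bth\rho_k$, the last sum in
\eqref{eq:quad} is at most $\OP(Nh^{3/2})\|\bth-\bth_0\|\le\OP(\varepsilon)\|\bv\|$ in
absolute value. Let $\bth_N$ be any random sequence that tends to $\bth_0$ in
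probability. Then $\C_N(\bth_N)=\C_0+\oP(1)$, and the H\"older bound gives
$\M_N(\bth_N)=\C_0\bv^*+\oP(1)$. With $\bv=\bv(\bth_N)$, \eqref{eq:quad} becomes
\[
\cL(\bth_N)-\cL(\bth_0)=(\bv-\bv^*)^\top\C_0(\bv-\bv^*)-\bv^{*\top}\C_0\bv^*
+\oP(1)\big(1+\|\bv-\bv^*\|^2\big).
\]
Apply this to $\hat\bth_N$, which is consistent by Theorem~\ref{thm:cons}. Apply it also
to the point $\bth_N^*$ with $\bv(\bth_N^*)=\bv^*$, which tends to $\bth_0$ and so lies in
$\Theta$ with probability tending to one. Since $\cL(\hat\bth_N)\le\cL(\bth_N^*)$,
subtraction gives, for $\hat\bv=\bv(\hat\bth_N)$,
\[
(\hat\bv-\bv^*)^\top\C_0(\hat\bv-\bv^*)\le\oP(1)\big(1+\|\hat\bv-\bv^*\|^2\big).
\]
As $\C_0$ is positive definite, $\hat\bv=\bv^*+\oP(1)$. \qed

\begin{remark}
The proof also allows $\bS$ to degenerate at the boundary of an open set $\cX$ on which it
is positive definite, provided that $Nh^q\to0$ for some $q$. Put
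$\omega(\x)=1+\|\x\|^2+\Tr\bS_0(\x)^{-1}$. In place of (B1), suppose that $\|\bS^{-1}\|$
is bounded by a power of $\omega$, and that (A4) holds for continuous functions with such
a bound. The derivatives of $\omega$ are bounded by powers of $\omega$, and in each step
$\bS^{-1}$ is evaluated only at the left end $\x_k$. So it suffices to replace $\|\x\|$ by
$\omega(\x)$ in $w_k$, in $\chi_k$, and in the growth bounds of
Proposition~\ref{prop:comp} and Lemma~\ref{lem:avg}.
\end{remark}

\section{Conclusion}

The limit theory of the SS estimator rests on two properties of the scheme. Its residual
is, to the required order, the EM residual multiplied by the matrix that also appears in
the Jacobian term, and its covariance is correct to first order. The splitting then enters
only through $\B_h$ and $\rho_k$, and the vector $\bv^*$ depends on neither. Setting both
to zero gives the same proof for the EM estimator. Under the conditions of
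Theorem~\ref{thm:norm}, the scaled difference between the SS and EM estimators therefore
tends to zero in probability, for every splitting. For hypoelliptic models this fails to
carry over: Section~\ref{sec:hypo} shows that a theorem for them must restrict the
splitting.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Supplementary Material: Counterexamples}\label{sec:counter}

Each model below satisfies (A1)--(A6) and has one unknown parameter, which the SS
estimator fails to estimate consistently. This justifies Remark~\ref{rem:scope}.

\subsection{A hypoelliptic model}\label{sec:hypo}

Let $\mathrm dX_t=V_t\dif t$ and $\mathrm dV_t=-(X_t+V_t)\dif t+\sqrt\gamma\dif W_t$, with
$\gamma\in[1,3]$ and $\gamma_0=2$. This is a stable linear system with a smooth Gaussian
transition density. Choose
\[
\A=\begin{bmatrix}0&2\\-1&-1\end{bmatrix},\qquad \bb=\mathbf 0,\qquad \N(x,v)=(-v,0),
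\]
so that $\f_t(x,v)=(x-tv,v)$. Then $\Om_h=\gamma\Om_h^\circ$, where $\Om_h^\circ$ depends
neither on $\gamma$ nor on the state. The estimator is the point of $[1,3]$ nearest to
$(2N)^{-1}\sum_k\Z_k^\top(\Om_h^\circ)^{-1}\Z_k$.

The matrix $\Om_h^\circ$ is the covariance of a Wiener integral over $[0,h]$ with kernel
$(2t+O(h^2),\,1+O(h))$. The residual $\Z_k$ is the sum of a term of size
$O(h^2)\|\x_k\|$ and a Wiener integral with kernel
$\sqrt{\gamma_0}\,(t+h/2+O(h^2),\,1+O(h))$. These integrals are independent and
identically distributed. After scaling by $\diag(h^{-3/2},h^{-1/2})$, the first term is
negligible and the two covariances tend to
\[
\mathbf U=\begin{bmatrix}4/3&1\\1&1\end{bmatrix}\qquad\text{and}\qquad
\mathbf U'=\gamma_0\begin{bmatrix}13/12&1\\1&1\end{bmatrix}.
\]
Hence $\hat\gamma_N\to\frac12\Tr(\mathbf U^{-1}\mathbf U')=\frac58\gamma_0$ in probability
whenever $h\to0$ and $Nh\to\infty$.

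\subsection{An elliptic model without (B1)}

On $\cX=(0,\infty)$ take
\[
F(x;\theta)=x\big(\tfrac54-\theta\log(1+x^2)\big),\qquad S(x)=2x^2,\qquad A=-1,\qquad
b=\theta,
\]
with $\theta\in[1,4]$ and $\theta_0=3$. Put
$\Lambda(x)=3\int_0^xu^{-1}\log(1+u^2)\dif u$. The scale and speed densities are
proportional to $x^{-5/4}e^{\Lambda(x)}$ and $x^{-3/4}e^{-\Lambda(x)}$, so $X$ is positive
recurrent and $\nu_0$ has all moments. Also $F'\le5/4$, and the flow exists on $\R$ for
all times. Thus (A1)--(A6) hold. Let $N=h^{-3/2}$, so that $T=h^{-1/2}\to\infty$ and
$Nh^2\to0$.

Put $\eta_k=z_k/(\sqrt2x_k)$. The ratio $U_t=X_t/x_k$ solves
$\mathrm dU_t=U_tg(X_t)\dif t+\sqrt2U_t\dif W_t$, where $g(x)=F_0(x)/x$ is Lipschitz and
bounded above. The argument of Lemma~\ref{lem:step}, applied to $U$, shows that $\eta_k$
has conditional moments $R(1,x_k)$ and that $\E_{k-1}\eta_k^2=1+R(\sqrt h,x_k)$.

Use the notation of Section~\ref{sec:comp} with $w=2+x+|\eta|$. The flow expansion and the
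first equality in \eqref{eq:Z} do not require (B1). They give, for $0\le t\le h$,
\[
\mu_t(f_{h/2}(x))=x+\theta(t-h/2)+(x+h)\cO(h),\qquad
Z=\sqrt{2h}\,x\eta+(x+h)\cO(h).
\]
Let $\sigma^2=x^2+\theta^2h^2/12$, which is comparable to $(x+h)^2$. Here
$\mathcal K=0$, so \eqref{eq:Omega} gives $\Omega^{\rm[SS]}=2h\sigma^2(1+\cO(h))$.
Therefore
\[
\ell^{\rm[SS]}=\log(2h)+\psi(x;\theta)+\frac{x^2}{\sigma^2}(\eta^2-1)+\cO(\sqrt h),
\qquad \psi=\log\sigma^2+\frac{x^2}{\sigma^2}.
\]
As in \eqref{eq:good}, this holds for all steps with probability tending to one. The
weight $x^2/\sigma^2$ and its $\theta$-derivative are bounded. By the argument of
Lemma~\ref{lem:avg}(iii), the third term averages to
$\OP(N^{-1/2}+\sqrt h)=\OP(\sqrt h)$, uniformly in $\theta$. The function $\psi$ is
strictly increasing in $\theta$, and its increments depend on $(x,h)$ only through $x/h$.
So $\psi(x;2)-\psi(x;1)\ge c>0$ for $x\le h$. Since $N\sqrt h=1/h$, we obtain
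\[
h\inf_{\theta\ge2}\big(\cL(\theta)-\cL(1)\big)\ge c\,h\,\#\{k:x_k\le h\}-\OP(1).
\]

It remains to see that $h\,\#\{k:x_k\le h\}\to\infty$ in probability. The cycles of $X$
from $1$ to $2$ and back are independent and identically distributed with finite mean
length, so the number completed before $T/2$ is of order $h^{-1/2}$. By the scale
function, each cycle reaches $h^{3/2}$ with probability of order $h^{3/8}$. Thus $X$
reaches $h^{3/2}$ before $T/2$ with probability tending to one. The process $\log X$ has
constant noise and drift at most $1/4$. So $X$ then stays below $h$ for any fixed length
of time, with probability tending to one. We conclude that
$\mathbb P(\hat\theta_N<2)\to1$.

\subsection{A model with additive noise without (B2)}

On $\cX=\R$ take $S=\gamma\in[1,3]$, $\gamma_0=2$, $A=0$ and $F=-\varphi^3$. Here
$\varphi$ is smooth, odd and nondecreasing, its first three derivatives are bounded, and
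$\varphi(x)\le x$ for $x\ge0$. We choose it so that $\varphi(x)=x$ on $[a_n,b_n]$, where
$b_n=\exp(a_n^5)$, and so that $\varphi$ is constant on $[b_n+1,\,b_n+1+(b_n+1)^3]$. This
is possible if $a_n\to\infty$ fast enough. The backward flow needs at least one unit of
time to cross each constant stretch, so it never explodes. The invariant density is
proportional to $\exp(-\int_0^x\varphi^3)\ge e^{-x^4/4}$ and has all moments. Thus
(A1)--(A6) and (B1) hold.

The estimator is the point of $[1,3]$ nearest to $(Nh)^{-1}\sum_kZ_k^2$. Fix $h>0$. A
solution of $\dot y=y^3$ started above $a_n$ explodes within time $1/(2a_n^2)$. Hence
$f_{-h/2}\ge b_n$ on $[a_n,\infty)$ for large $n$, and
\[
\int f_{-h/2}^2\dif\nu_0\ge c\,b_n^2\,e^{-(a_n+1)^4/4}\longrightarrow\infty .
\]
Since $|f_{h/2}(x)|\le|x|$, we have $Z_k^2\ge\frac12f_{-h/2}(y_k)^2-x_k^2$. The sampled
chain has a positive transition density and invariant law $\nu_0$, so the ergodic theorem
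gives $N^{-1}\sum_kZ_k^2\to\infty$ almost surely. Thus $\hat\gamma_N=3$ eventually, for
every fixed $h$. By a diagonal choice there is a sequence $h=h_N\to0$ with
$Nh_N\to\infty$ along which $\mathbb P(\hat\gamma_N=3)\to1$.

\end{document}
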